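# The Fast Rate of Kernel Herding from an Invariant Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Chen, Welling and Smola that kernel herding has error $\mathcal{O}(1/T)$ when the mean lies in the relative interior of the marginal polytope. After a translation of the features, one chain of inequalities shows that the weights never leave a certain ball around the mean. The proof has no case distinction and no projection, and it holds in any Hilbert space for any initial weight. For the standard initialization its leading constant is optimal.

## 1 INTRODUCTION

The fast convergence of herding is usually explained by a drift of the weights towards the origin. A long weight vector is shortened by the next update. A short one may grow, but only by the length of one step. Together these two facts bound the weights, and bounded weights give an error of order $1/T$. This argument goes back to [Welling, 2009a,b], with a correction in [Chen and Welling, 2016]. It was carried over to Hilbert spaces in [Chen et al., 2010, Proposition 1], which is the theorem we reprove, and extended to inexact maximization in [Lacoste-Julien et al., 2015].

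We will show that there is no need to separate long weights from short ones, or to prove that anything decreases. We regard the weight as a *point* in the affine hull of the marginal polytope. If the features have norm at most $R$, then an update sends every point within distance $L$ of the polytope to a point within distance $\sqrt{L^2+R^2}$ of the mean. For large $L$ this is at most $L+\epsilon$. If the polytope contains an $\epsilon$-ball around the mean, the new point is therefore again within distance $L$ of the polytope.

Section 2 turns this observation into a complete proof, which uses no outside result, and compares it with the drift argument. Section 3 shows that the resulting bound is nearly attained.

## 2 KERNEL HERDING

### 2.1 Herding

Let $\phi$ map a set $\mathcal{X}$ into a real Hilbert space $\mathcal{H}$, and let $p$ be a distribution on $\mathcal{X}$ with mean $\mu=\mathbb{E}_{\mathbf{x}\sim p}[\phi(\mathbf{x})]$. From an arbitrary $\mathbf{w}_0\in\mathcal{H}$, herding iterates

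$$\mathbf{x}_{t+1}\in\operatorname*{argmax}_{\mathbf{x}\in\mathcal{X}}\langle\mathbf{w}_t,\phi(\mathbf{x})\rangle,\qquad \mathbf{w}_{t+1}=\mathbf{w}_t+\mu-\phi(\mathbf{x}_{t+1}).\tag{1}$$

As in [Chen et al., 2010], the maxima are taken to exist. Ties may be broken in any way. The error after $T$ samples is

$$\mathcal{E}_T:=\Big\|\mu-\frac1T\sum_{t=1}^T\phi(\mathbf{x}_t)\Big\|=\frac{\|\mathbf{w}_T-\mathbf{w}_0\|}{T}.\tag{2}$$

Write $\mathcal{M}=\operatorname{conv}\phi(\mathcal{X})$ for the marginal polytope and $\mathcal{A}$ for its affine hull. Since a maximum is at least any average,

$$\langle\mathbf{w}_t,\phi(\mathbf{x}_{t+1})\rangle\ge\langle\mathbf{w}_t,\mathbf{m}\rangle\qquad\text{for all }\mathbf{m}\in\mathcal{M}.\tag{3}$$

### 2.2 Convergence in Hilbert Space

By definition, $\mu$ is in the relative interior of $\mathcal{M}$ if for some $\epsilon>0$

$$\{\mathbf{m}\in\mathcal{A}:\|\mathbf{m}-\mu\|\le\epsilon\}\subseteq\mathcal{M}\quad\text{and}\quad\mu\in\mathcal{M}.\tag{4}$$

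**Proposition 1** *Suppose that (4) holds and that all features have norm at most $R$. Let $\mathbf{w}_0\in\mathcal{H}$ be arbitrary and put $\rho=R+\|\mathbf{w}_0-\mu\|$. Then for every $T\ge1$,*

$$\mathcal{E}_T\le\frac1T\Big(\frac{\rho^2}{2\epsilon}+\epsilon\Big).\tag{5}$$

**Proof** Adding a fixed vector to all features translates $\mu$ and $\mathcal{M}$ with them, so it affects none of (1), (2) and (4). After adding $\mathbf{w}_0-\mu$ we have $\mu=\mathbf{w}_0$ and $\|\phi(\mathbf{x})\|\le\rho$. Then $\mathbf{w}_t=(t+1)\mu-\sum_{s=1}^t\phi(\mathbf{x}_s)$ lies in $\mathcal{A}$.

Let $L=\rho^2/(2\epsilon)$. By (2) it suffices to show that $\|\mathbf{w}_t-\mu\|\le L+\epsilon$ for all $t$. This is true for $t=0$. If it is true for $t$, let $\mathbf{m}$ divide the segment from $\mu$ to $\mathbf{w}_t$ in the ratio $\epsilon:L$. Then $\mathbf{m}$ is within $L$ of $\mathbf{w}_t$ and within $\epsilon$ of $\mu$, so $\mathbf{m}\in\mathcal{M}$. By (3),

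$$\begin{aligned}\|\mathbf{w}_{t+1}-\mu\|^2=\|\mathbf{w}_t-\phi(\mathbf{x}_{t+1})\|^2&\le\|\mathbf{w}_t\|^2-2\langle\mathbf{w}_t,\mathbf{m}\rangle+\rho^2\\&\le\|\mathbf{w}_t-\mathbf{m}\|^2+\rho^2\\&\le L^2+2L\epsilon\le(L+\epsilon)^2.\qquad\blacksquare\end{aligned}\tag{6}$$

The ingredients of this proof have precedents. Comparing a greedy choice with a point of the convex hull is the device of [Jones, 1992, Barron, 1993]. With $\mathbf{m}=\mu$, the first two lines of (6) give the familiar slow rate $\rho/\sqrt{T}$. Testing against a point of an interior ball is standard for the Frank–Wolfe method [Guélat and Marcotte, 1986, Beck and Teboulle, 2004], of which herding is a special case [Bach et al., 2012], and it is also how [Chen et al., 2010] use (4). The initialization $\mathbf{w}_0=\mu$ appears in the latter paper as a way to interpret herding as greedy error minimization, but their proof does not use it.

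Invariant sets for recursions like (1) with finitely many features are constructed in [Adler et al., 2005] and [Harks, 2026]. The first of these also treats the accumulated error plus the target as a point in the space of the polytope. The second also uses the fact that a translation preserves the greedy choice. Their constructions are much more involved, but they allow the target to lie on the boundary. Our contribution is the combination above, in which the translation reduces every run to $\mathbf{w}_0=\mu$ and the fixed ratio $\epsilon:L$ lets one estimate cover the whole ball.

The same proof tolerates inexact maximization, which is useful when the maximum in (1) is not attained. Results of this kind are known [Lacoste-Julien et al., 2015, Theorem G.1].

**Corollary 2** *If each $\mathbf{x}_{t+1}$ comes within an additive error $\delta$ of the supremum in (1), then (5) holds with $\rho^2+2\delta$ in place of $\rho^2$.*

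**Proof** The translation preserves this condition. Inequality (3) loses $\delta$, which adds $2\delta$ to $\rho^2$ in (6). Take $L=(\rho^2+2\delta)/(2\epsilon)$. ∎

The constant in (5) grows quadratically with $\|\mathbf{w}_0-\mu\|$. This does not matter for the rate, but a linear dependence follows from the same induction if we project instead of translating.

**Corollary 3** *Under the assumptions of Proposition 1, with $d=\|\mathbf{w}_0-\mu\|$,*

$$T\,\mathcal{E}_T\le d+\max\Big\{d,\ \frac{R^2}{2\epsilon}+\epsilon\Big\}.$$

**Proof** Replace $\mathbf{w}_0$ by its orthogonal projection onto the closure $\overline{\mathcal{A}}$. This shifts all weights by one vector orthogonal to all differences of features, so the same samples satisfy (1). Now every $\mathbf{w}_t$ lies in $\overline{\mathcal{A}}$, and $\|\mathbf{w}_0-\mu\|\le d$. Taking limits, (3) and (4) hold with $\overline{\mathcal{M}}$ and $\overline{\mathcal{A}}$. The induction therefore applies with $R$ in place of $\rho$ and $L=\max\{d-\epsilon,\,R^2/(2\epsilon)\}$. It gives $\|\mathbf{w}_T-\mu\|\le L+\epsilon$, and hence $\|\mathbf{w}_T-\mathbf{w}_0\|\le d+L+\epsilon$. ∎

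Finally, as in [Chen et al., 2010], the rate passes to integrals of functions $f(\mathbf{x})=\langle f,\phi(\mathbf{x})\rangle$.

**Proposition 4** *Under the assumptions of Proposition 1, every $f\in\mathcal{H}$ satisfies*

$$\Big|\mathbb{E}_{\mathbf{x}\sim p}[f(\mathbf{x})]-\frac1T\sum_{t=1}^Tf(\mathbf{x}_t)\Big|\le\frac{\|f\|}{T}\Big(\frac{\rho^2}{2\epsilon}+\epsilon\Big).$$

**Proof** The left side equals $|\langle f,\mu-\frac1T\sum_t\phi(\mathbf{x}_t)\rangle|$, which is at most $\|f\|\,\mathcal{E}_T$ by Cauchy–Schwarz. ∎

### 2.3 Comparison with the Drift Argument

The simplest earlier proof that we know is the drift argument. For the full statement it runs as follows, with $\mathbf{c}_t=\phi(\mathbf{x}_{t+1})-\mu$.

1. Project $\mathbf{w}_t$ onto the closed span of $\mathcal{M}-\mu$, and check that the projections $\mathbf{v}_t$ obey the same recursion.
2. Bound the steps by $\|\mathbf{c}_t\|\le2R$.
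3. For $\mathbf{v}_t\ne0$, test against $\mu+\epsilon\mathbf{v}_t/\|\mathbf{v}_t\|\in\overline{\mathcal{M}}$ to get $\langle\mathbf{v}_t,\mathbf{c}_t\rangle\ge\epsilon\|\mathbf{v}_t\|$.
4. If $\|\mathbf{v}_t\|\ge2R^2/\epsilon$, expand the square to get $\|\mathbf{v}_{t+1}\|\le\|\mathbf{v}_t\|$.
5. Otherwise use the triangle inequality to get $\|\mathbf{v}_{t+1}\|\le2R^2/\epsilon+2R$.
6. Combine the cases by induction, and use the triangle inequality again to get $T\mathcal{E}_T\le\|\mathbf{w}_0\|+\max\{\|\mathbf{w}_0\|,\,2R^2/\epsilon+2R\}$.

The printed proof in [Chen et al., 2010] leaves steps 1 and 5 implicit, but it needs both. Its angle bound fails for a weight orthogonal to $\mathcal{M}-\mu$, and a short weight can jump past the radius at which the drift begins.

In the proof of Proposition 1, a translation takes the place of step 1, and the chain (6) takes the place of steps 2 to 5. The induction hypothesis is itself the error bound, so nothing remains to be converted at the end. The proof uses no closure, no normalized vector and no second case. For $\mathbf{w}_0=\mu$ it also gives the leading term $R^2/(2\epsilon)$, where the steps above give $2R^2/\epsilon$.

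## 3 A WORST-CASE EXAMPLE

In this section we check how much the short proof gives away. For $\mathbf{w}_0=\mu$, the bound (5) reads $T\mathcal{E}_T\le R^2/(2\epsilon)+\epsilon$. The first term cannot be reduced.

**Proposition 5** *For all $R\ge2\epsilon>0$ there is a run of (1) in $\ell^2$ that satisfies the assumptions of Proposition 1, has $\mathbf{w}_0=\mu$, and has $T\mathcal{E}_T\to R^2/(2\epsilon)$.*

**Proof** Let $\mathbf{e}_1,\mathbf{e}_2,\dots$ be the standard basis and $\sigma=\sqrt{R^2-\epsilon^2}\ge\epsilon$. Put $\mathbf{w}_0=0$, $\mathbf{x}_1=-R\mathbf{e}_1$ and $\mathbf{w}_1=R\mathbf{e}_1$. For $t\ge1$ write $a_t=\|\mathbf{w}_t\|$ and define

$$\mathbf{x}_{t+1}=\frac{\epsilon}{a_t}\mathbf{w}_t-\sigma\mathbf{e}_{t+1},\qquad\mathbf{w}_{t+1}=\mathbf{w}_t-\mathbf{x}_{t+1}=\Big(1-\frac{\epsilon}{a_t}\Big)\mathbf{w}_t+\sigma\mathbf{e}_{t+1}.$$

By induction, $a_t\ge\sigma$ and $\mathbf{w}_t$ is a nonnegative combination of $\mathbf{e}_1,\dots,\mathbf{e}_t$. In particular every $\mathbf{x}_t$ has norm $R$. Let $\mathcal{X}$ consist of these points and the closed $\epsilon$-ball around $0$. Let $\phi$ be the identity and $p$ the point mass at $0$. Then $\mu=0$ and (4) holds.

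Every $\mathbf{x}\in\mathcal{X}$ has the form $\mathbf{b}-c\,\mathbf{e}_s$ with $\|\mathbf{b}\|\le\epsilon$ and $c\ge0$. Hence $\langle\mathbf{w}_t,\mathbf{x}\rangle\le\epsilon a_t=\langle\mathbf{w}_t,\mathbf{x}_{t+1}\rangle$ for $t\ge1$. For $t=0$ every point is a maximizer. So the sequence is a run of (1), and $T\mathcal{E}_T=a_T$.

Let $L=R^2/(2\epsilon)$, so that $L\ge a_1=R\ge2\epsilon$. From $a_{t+1}^2=(a_t-\epsilon)^2+\sigma^2$ we get

$$L^2-a_{t+1}^2=(L-a_t)(L+a_t-2\epsilon),\qquad a_{t+1}^2-a_t^2=2\epsilon(L-a_t).$$

The first identity gives $a_t\le L$ by induction. The second then shows that $a_t$ is nondecreasing and that its limit is $L$. ∎

## 4 DISCUSSION

The $\mathcal{O}(1/T)$ rate of kernel herding follows from comparing each sample with one point on the segment from the mean to the current weight. The drift argument was already short, so the saving is a matter of a few steps. What remains is a single estimate, and for the standard initialization with $R\ge2\epsilon$ it determines the worst case of $\sup_T T\mathcal{E}_T$ up to an additive $\epsilon$.

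We have kept the hypothesis of [Chen et al., 2010], and with it its limitations. Condition (4) fails for every continuous kernel on a compact subset of $\mathbb{R}^n$ whose Hilbert space is infinite-dimensional [Bach et al., 2012, Proposition 2]. We make no claim about a fast rate for such kernels.
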